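\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\CIG}{\mathrm{CIG}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\eps}{\varepsilon}

\title{Cost-Penalized Active Feature Acquisition\\ for Arbitrary Joint Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active Feature Acquisition (AFA) asks which features of an instance to buy, one at a time, before predicting its label. Known guarantees for efficient policies require diminishing returns, a small hidden variable that explains both features and label, or independent features. We prove a guarantee for every joint distribution. Our greedy policy, \emph{CIG-Cost}, scores a feature by the information it shares with the label together with a random subset of the unobserved features. It comes within $\eps$ of the Bayes risk of every adaptive policy that spends $B$ on $k$ features in expectation, simultaneously for all losses in $[0,1]$, at expected cost
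\[
 O\Bigl(\frac{Bk}{\eps^2}\Bigl(D+\frac{k}{\eps}\log|\calY|\Bigr)\Bigr).
\]
Here $\calY$ is the label set and $D$ is the dual total correlation of the features. This measure of redundancy is zero for independent features and at most $\log n$ for a mixture of $n$ product distributions. The bound has no other dependence on the number of features, and the label may depend on them in any way. The policy runs in polynomial time given a conditional sampler, and its scores give a computable optimality certificate for any other policy. Two lower bounds explain the form of the result. The linear dependence on $D$ is optimal up to logarithmic factors for every algorithm that uses polynomially many samples. Even when $D=0$, a cost ratio of $k^{\Omega(1/\log\log k)}$ is unavoidable unless NP has randomized subexponential algorithms.
\end{abstract}

\noindent\textbf{Keywords:} active feature acquisition, expected information gain, dual total correlation, decision trees, approximation algorithms

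% ============================================================
\section{Introduction}
\label{sec:intro}

A clinician who suspects one of several conditions orders a test, reads the result, and decides whether another test is worth its price. Two effects make this hard to plan. Some tests are \emph{complementary}, and reveal together what none reveals alone. Others are \emph{redundant}, and largely repeat one another.

Active Feature Acquisition (AFA) formalizes the task. The standard rule ranks features by Expected Information Gain (EIG) about the label \citep{ma2019,covert2023}. \citet{bingham2026} studies the penalized form, EIG-Cost, which uses the score $\EIG(j\mid x_S)-\lambda c_j$. He identifies it as the greedy step of a Lagrangian relaxation and bounds its shortfall by a budget-slack term plus a greedy gap $\Delta_\lambda$. Evaluating $\Delta_\lambda$ requires the optimal penalized policy. That work leaves three questions. Does an efficient policy have an approximation guarantee under adaptivity, unequal costs and complementarity? Can the distance from the optimum be certified without computing the optimum? Do information scores control classification risk?

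EIG-Cost itself has no such guarantee: if the label is the XOR of two independent fair bits, it buys nothing. We answer all three questions by changing the score to
\[
  \E_R\, I(X_j;\,Y,X_R\mid x_S)-\lambda c_j ,
\]
where $R$ is a random subset of the other unobserved features. The features in $R$ are simulated from the model and are not bought. Taking $R$ empty gives EIG-Cost. We take $R$ to contain nearly everything.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{An approximation guarantee for every joint distribution} (Theorem~\ref{thm:main}, the main result). The new policy matches, up to $\eps$, the Bayes risk of every adaptive policy with expected cost $B$ and $k$ expected acquisitions. Its own expected cost is at most
\[
  \frac{32Bk}{\eps^2}\Bigl(D(X)+\frac{2k}{\eps}\,I(Y;X)\Bigr),
\]
where $D(X)$ is the dual total correlation of the features. The label enters only through $I(Y;X)\le\log|\calY|$. Up to constants, the same bound is achieved in polynomial time from conditional samples (Theorem~\ref{thm:sampling}).

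\item \textbf{A computable certificate} (Theorem~\ref{thm:cert} and Corollary~\ref{cor:cert}). The scores at the state where a policy stops bound what any budgeted adaptive continuation could gain. This applies to every policy, including EIG-Cost.

\item \textbf{Lower bounds in both parameters} (Theorems~\ref{thm:lowerD} and~\ref{thm:lowerk}). With polynomially many samples, $\Omega(D(X))$ acquisitions can be necessary when polylogarithmically many would suffice. For independent features, a cost ratio of $k^{\Omega(1/\log\log k)}$ is necessary under a standard complexity assumption.
\end{enumerate}
Thus complementarity alone raises the cost of efficient acquisition by a factor polynomial in $k$ at most. Redundancy can force an efficient algorithm to buy a constant fraction of all features.

\paragraph{Scope of the guarantees.}
Our policy may spend more than its comparator, which the lower bounds show to be necessary, and the error in risk is additive. The cost bound is of interest when there are many features and a good policy reads few of them. We do not determine the best exponent of $k$. All alphabets are finite. The paper is theoretical and reports no experiments.

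\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:formulation} and~\ref{sec:algorithm} define the problem and the policy. Section~\ref{sec:theory} gives the analysis, and Section~\ref{sec:models} applies it to common feature models. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the paper. Longer proofs are in Appendix~\ref{app:proofs}.

% ============================================================
\section{Related Work}
\label{sec:related}

\paragraph{Non-myopic acquisition.}
Several methods address the failure of EIG under complementarity, by searching over subsets \citep{valancius2024}, scoring pairs \citep{li2026}, or training policies \citep{aronsson2026}. \citet{norcliffe2025} argue that a score should account for the possible values of unobserved features. \citet{covert2020} average conditional mutual information over random subsets to measure feature importance. Our score shares this use of a simulated context, and adds the information that a feature carries about the context itself. We know of no approximation guarantee for these methods on general distributions.

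\paragraph{Guarantees from diminishing returns or few hypotheses.}
The bounds of \citet{golovin2011} require adaptive submodularity. Those of \citet{das2011} require a positive submodularity ratio, which XOR lacks. \citet{chen2015} analyze greedy EIG under na\"ive Bayes, with a bound that depends on the noise. \citet{chen2017} allow a hidden root cause with $n$ values that determines the label and makes the tests conditionally independent. For binary tests whose noise rates do not depend on the root cause, they obtain a cost ratio that is polylogarithmic, times a noise-dependent factor. Their dependence on $k$ is better than ours, but $n$ must be large enough to explain the label. A distribution listed as $n$ noiseless scenarios admits an $O(\log n)$ ratio \citep{cicalese2014}. For $d$ independent bits such a list has $2^d$ entries.

\paragraph{Query strategies for independent features.}
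The closest algorithmic results concern Boolean functions of uniform bits. \citet{blanc2021} allow unequal costs and obtain error $O(\eps)$ at cost ratio $\mathrm{Inf}(f)/\eps^2$ against strategies of error $\eps$, where $\mathrm{Inf}(f)$ is the total influence. \citet{blanc2022} obtain error $O(\mathrm{opt})+\eps$ with $O(k^3/\eps^3)$ queries against trees of depth $k$. \citet{blqt2022} obtain error $\mathrm{opt}+\eps$ with a tree of the comparator's size, in time superpolynomial in that size. We take two ideas from \citet{blanc2022}: smoothing at rate about $\eps/k$, and scoring a query by the drop in a smoothed potential. For uniform bits and unit costs our cost bound has the same order as theirs. Our contribution is a guarantee for dependent features.

These works rely on the inequality of \citet{osss2005}. The first part of our Lemma~\ref{lem:hybrid} is the hybrid argument behind that inequality, applied to a density. \citet{blanc2023} also use influences of a density, to decompose distributions whose mass function is a shallow decision tree. Vertex cover and XOR amplification appear in the hardness results of \citet{koch2023,koch2024} for decision tree size under non-uniform distributions. Theorem~\ref{thm:lowerk} uses both in a recursive construction for query cost under the uniform distribution.

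\paragraph{Dual total correlation.}
This quantity is due to \citet{han1978}. \citet{austin2020} shows that when it is small, conditioning on a few coordinates leaves measures that are close to products in a normalized transportation distance. We use its decrease under conditioning and its upper bound for mixtures, both of which are known from that work. Closeness in transportation distance permits arbitrary dependence among a few coordinates, so it does not control a policy that seeks those coordinates out. We need a conclusion that holds against every shallow adaptive policy (Remark~\ref{rem:regularity}).

% ============================================================
\section{Problem Formulation}
\label{sec:formulation}

Logarithms are natural unless a base is shown. We write $X_{-j}$ for all features except $X_j$, and $c(J)=\sum_{j\in J}c_j$, with the same convention for other weights.

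\begin{definition}[Instance]
An instance consists of features $X=(X_1,\dots,X_d)$, each with at most $q$ values, a label $Y$ in a finite set $\calY$ with $|\calY|\ge2$, an arbitrary joint law $p$, and costs $c_j>0$. A \emph{state} is a partial assignment $x_S$, $S\subseteq[d]$, of positive probability. A \emph{conditional sampler} takes a state $x_S$ and returns a fresh draw of $(X,Y)$ from $p(\cdot\mid x_S)$.
\end{definition}

A generative model for the missing features, followed by a classifier on the completed vector, is a sampler of this form. Calls to the sampler cost computation only.

\begin{definition}[Policy and Risk]
A policy $\pi$ repeatedly acquires a new feature or stops, using its past observations and private coins. Let $J^\pi$ be the set it acquires and $H^\pi$ its transcript. Put
\[
 C(\pi)=\E\,c(J^\pi),\qquad N(\pi)=\E|J^\pi|,\qquad V(\pi)=I(Y;H^\pi).
\]
For $B>0$ and $k\ge1$, let $\Pi(B,k)$ be the set of policies with $C(\pi)\le B$ and $N(\pi)\le k$. A \emph{loss} is a function $\ell(y,a)\in[0,1]$ of the label and an action. The Bayes risks of a state and of a policy are
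\[
 r(x_S)=\min_a\E[\ell(Y,a)\mid x_S],\qquad \Risk(\pi)=\E\,r(X_{J^\pi}).
\]
\end{definition}

We assume that the minimum is attained; otherwise use near-minimizers. Given a transcript that ends in $x_S$, the law of $(X,Y)$ is $p(\cdot\mid x_S)$, because the policy's choices depend only on observed values and independent coins. With $k=\max\{1,B/\min_jc_j\}$, the class $\Pi(B,k)$ contains every policy that meets the budget $B$, whether always or in expectation.

\begin{definition}[Dual Total Correlation]
The dual total correlation of the features is
\[
 D(X)=H(X)-\sum_{j=1}^dH(X_j\mid X_{-j}).
\]
We write $D(x_S)$ for the same quantity computed for the unobserved features under $p(\cdot\mid x_S)$.
\end{definition}

The chain rule gives $D(X)\ge0$. If the features are conditionally independent given some variable $Z$, then $H(X_j\mid X_{-j})\ge H(X_j\mid X_{-j},Z)=H(X_j\mid Z)$. Summing over $j$ gives
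\begin{equation}
 D(X)\le I(Z;X).
 \label{eq:latent}
\end{equation}

\begin{definition}[Contextual Information Gain]
Fix an erasure rate $\eta\in[0,1]$. For $j\notin S$, let $R$ contain each element of $[d]\setminus(S\cup\{j\})$ independently with probability $1-\eta$. Define
\begin{equation}
 \CIG_\eta(j\mid x_S)=\E_R\,I(X_j;Y,X_R\mid x_S)
 =\E_R\,I(X_j;X_R\mid x_S)+\E_R\,I(X_j;Y\mid X_R,x_S).
 \label{eq:cig}
\end{equation}
In particular $\CIG_1=\EIG$.
\end{definition}

% ============================================================
\section{The CIG-Cost Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:cig} defines the policy $\pi^{\eta,\lambda}$. It does not use the loss or the value of $D(X)$, and it needs no latent representation of the features.

\begin{algorithm}[ht]
\caption{CIG-Cost}
\label{alg:cig}
\begin{algorithmic}[1]
\REQUIRE costs $c$, erasure rate $\eta$, penalty $\lambda>0$
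\STATE $S\gets\emptyset$
\WHILE{some $j\notin S$ has $\CIG_\eta(j\mid x_S)>\lambda c_j$}
 \STATE choose $j\notin S$ maximizing $\CIG_\eta(j\mid x_S)-\lambda c_j$
 \STATE acquire $x_j$ and set $S\gets S\cup\{j\}$
\ENDWHILE
\RETURN the posterior $p(Y\mid x_S)$
\end{algorithmic}
\end{algorithm}

The first term of \eqref{eq:cig} ignores the label, and an example shows why it is there. Take two independent fair bits, copy each into $d/2$ features, and let $Y$ be their XOR. Initially every feature has zero EIG. The second term of \eqref{eq:cig} is at most $\eta^{d/2-1}\log2$, because the context almost always contains a duplicate of $X_j$. A rule based on either quantity stops at once for large $d$. The first term is nearly $\log 2$, and for small $\lambda$ CIG-Cost buys exactly one copy of each bit.

% ============================================================
\section{Theoretical Analysis}
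\label{sec:theory}

The proof of Theorem~\ref{thm:main} has two parts. Section~\ref{sec:potential} bounds the total score that any policy can collect, which limits the spending of CIG-Cost. Sections~\ref{sec:hybrid} and~\ref{sec:main} show that once all scores are small, no cheap policy can lower the risk by much. The remaining subsections treat non-adaptive comparators, estimation from samples, and lower bounds.

\subsection{A Potential for Cumulative Contextual Gain}
\label{sec:potential}

\begin{lemma}[Cumulative Gain]
\label{lem:potential}
Let $\eta\in(0,1]$. Suppose a policy acquires $j_1,j_2,\dots$, and let $S_t=\{j_1,\dots,j_t\}$. Then
\[
 \E\sum_t\CIG_\eta(j_t\mid X_{S_{t-1}})\le D(X)+\frac{I(Y;X)}{\eta}.
\]
\end{lemma}

\begin{proof}
At a state $x_S$, let $A=[d]\setminus S$, and let $R'$ contain each element of $A$ independently with probability $1-\eta$. Define
\[
 \Psi(x_S)=\E_{R'}H(Y\mid X_{R'},x_S)-H(Y\mid X_A,x_S),
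 \qquad \Phi(x_S)=D(x_S)+\frac{\Psi(x_S)}{\eta}.
\]
Then $\Phi\ge0$, and at the empty state $\Phi\le D(X)+I(Y;X)/\eta$. By telescoping, it suffices to show that acquiring $j\in A$ lowers $\Phi$ by at least $\CIG_\eta(j\mid x_S)$ in expectation. All quantities below are computed under $p(\cdot\mid x_S)$, and $R=R'\setminus\{j\}$.

After the acquisition, the expected value of $D$ is
\[
 H(X_A)-H(X_j)-\sum_{i\in A\setminus\{j\}}H(X_i\mid X_{A\setminus\{i\}}).
\]
So $D$ drops by $H(X_j)-H(X_j\mid X_{A\setminus\{j\}})=I(X_j;X_{A\setminus\{j\}})\ge\E_RI(X_j;X_R)$.

Before the acquisition, the first term of $\Psi$ equals
\[
 \eta\,\E_RH(Y\mid X_R)+(1-\eta)\,\E_RH(Y\mid X_R,X_j).
\]
Afterwards its expected value is $\E_RH(Y\mid X_R,X_j)$. The second term of $\Psi$ is unchanged in expectation. So $\Psi/\eta$ drops by $\E_RI(X_j;Y\mid X_R)$. Adding the two drops and using \eqref{eq:cig} finishes the proof.
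\end{proof}

\subsection{Decision Trees under Weak Dependence}
\label{sec:hybrid}

A small score says that a feature is nearly independent of its context on average. An adaptive policy might still acquire it only on the rare occasions when it is informative. The next lemma limits this effect. A decision tree here is a deterministic policy that is defined on all inputs and never repeats a query.

\begin{lemma}[Hybrid Bound]
\label{lem:hybrid}
Let $(Y,U_1,\dots,U_n)$ be finite random variables. Let $U'$ be independent of $(Y,U)$, with independent coordinates and the same one-coordinate marginals as $U$. Let $\tau_j$ be the total variation distance between the law of $(Y,U)$ and the law obtained by replacing $U_j$ with $U_j'$. For a decision tree $T$, write $T(u)$ for the leaf reached on input $u$ and $J(u)$ for the queried set. Let $\delta(T)$ be the total variation distance between the laws of $(Y,T(U))$ and $(Y,T(U'))$. Then
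\[
 \text{\rm(i)}\quad\delta(T)\le\E\,\tau(J(U')),
 \qquad\qquad
 \text{\rm(ii)}\quad\delta(T)\le4\,\E\,\tau(J(U)).
\]
\end{lemma}

\begin{proof}
(i) Let $F$ be a set of label--leaf pairs. For a node $v$, let $T_v(u)$ be the leaf reached by starting at $v$, and put
\[
 a(v)=\Pr[(Y,T_v(U))\in F].
\]
This probability is not conditioned on reaching $v$. Suppose $v$ queries $j$ and has a child $v_b$ for each answer $b$. Replacing $U_j$ with $U_j'$ changes the probability by at most $\tau_j$. No subtree below $v$ queries $j$, so
\[
 \Bigl|a(v)-\sum_b\Pr[U_j'=b]\,a(v_b)\Bigr|\le\tau_j .
\]
Sum this inequality along the path followed by $U'$ and take expectations. At the root, $a$ equals $\Pr[(Y,T(U))\in F]$. Its mean at the final leaf equals $\Pr[(Y,T(U'))\in F]$. This proves (i).

(ii) Let $T^\circ$ follow $T$ but halt just before a query that would raise the total $\tau$-weight above $1/2$. The weight $w(u)$ that it queries lies in $[0,1/2]$ and is determined by its leaf. By (i),
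\[
 \delta(T^\circ)\le\E\,w(U')\le\E\,w(U)+\tfrac12\delta(T^\circ),
\]
so $\delta(T^\circ)\le2\,\E\,\tau(J(U))$. By Markov's inequality, $T^\circ$ halts early on $U$ with probability at most $2\,\E\,\tau(J(U))$. Its early leaves are not leaves of $T$, so for every $F$ as above,
\begin{align*}
 \Pr[(Y,T(U))\in F]
 &\le\Pr[(Y,T^\circ(U))\in F]+2\,\E\,\tau(J(U))\\
 &\le\Pr[(Y,T^\circ(U'))\in F]+4\,\E\,\tau(J(U))\\
 &\le\Pr[(Y,T(U'))\in F]+4\,\E\,\tau(J(U)).\qedhere
\end{align*}
\end{proof}

\subsection{The Certificate and the Approximation Guarantee}
\label{sec:main}

\begin{theorem}[Local Certificate]
\label{thm:cert}
For every $\eta\in[0,1]$, every loss, every state $x_S$ and every policy $\pi$,
\begin{equation}
 r(x_S)-\E\bigl[r(X_{S\cup J^\pi})\mid x_S\bigr]
 \le\E\Bigl[\sum_{j\in J^\pi\setminus S}\Bigl(\eta+\sqrt{8\,\CIG_\eta(j\mid x_S)}\Bigr)\Bigm|x_S\Bigr].
 \label{eq:cert}
\end{equation}
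\end{theorem}

\begin{proof}
Work under $p(\cdot\mid x_S)$. It suffices to treat fixed coins of $\pi$. Answering its queries in $S$ from $x_S$ gives a tree $T$ on the unobserved features, which we let stop on impossible histories. Label each possible leaf with its Bayes action and every other leaf arbitrarily. The expected loss of $T$ on $X$ is then $\E[r(X_{S\cup J^\pi})\mid x_S]$, and its queried set is $J=J^\pi\setminus S$.

For $j\notin S$, let $U_j$ be an erasure symbol $\star$ with probability $\eta$, and let $U_j=X_j$ otherwise. The erasures are independent of each other and of $(X,Y)$. Conditioning on the erasure pattern shows that
\begin{equation}
 I(U_j;Y,U_{-j})=(1-\eta)\,\CIG_\eta(j\mid x_S).
 \label{eq:erasure}
\end{equation}
The left side is the KL divergence between the two laws that define $\tau_j$ in Lemma~\ref{lem:hybrid}. Pinsker's inequality gives $4\tau_j\le\sqrt{8\,\CIG_\eta(j\mid x_S)}$.

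Let $T^\star$ follow $T$, but stop with an arbitrary action when it reads $\star$. On input $U$ it queries a subset of $J$. Its action differs from that of $T$ on $X$ with probability at most $\eta\,\E|J|$. On input $U'$ its action is independent of $Y$, so its expected loss is at least $r(x_S)$. Identifying leaves with their actions and applying Lemma~\ref{lem:hybrid}(ii),
\begin{align*}
 r(x_S)\le\E\,\ell(Y,T^\star(U'))
 &\le\E\,\ell(Y,T^\star(U))+4\,\E\,\tau(J)\\
 &\le\E\,\ell(Y,T(X))+\eta\,\E|J|+4\,\E\,\tau(J).
\end{align*}
This implies \eqref{eq:cert}.
\end{proof}

Now run two policies $\sigma$ and $\pi$ on the same instance with independent coins, and take $S=J^\sigma$. Extra observations cannot raise the Bayes risk, so $\E\,r(X_{S\cup J^\pi})\le\Risk(\pi)$. Averaging \eqref{eq:cert} over the terminal state of $\sigma$ gives
\begin{equation}
 \Risk(\sigma)-\Risk(\pi)\le\eta N(\pi)+\E\sum_{j\in J^\pi\setminus S}\sqrt{8\,\CIG_\eta(j\mid X_S)} .
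 \label{eq:avg}
\end{equation}

\begin{theorem}[Approximation Guarantee]
\label{thm:main}
Let $B>0$, $k\ge1$ and $\eps\in(0,1)$. Set $\eta=\eps/(2k)$ and $\lambda=\eps^2/(32Bk)$. On every instance,
\begin{equation}
 C(\pi^{\eta,\lambda})\le\frac{32Bk}{\eps^2}\Bigl(D(X)+\frac{2k}{\eps}\,I(Y;X)\Bigr),
 \label{eq:cost}
\end{equation}
and for every loss and every $\pi\in\Pi(B,k)$,
\[
 \Risk(\pi^{\eta,\lambda})\le\Risk(\pi)+\eps .
\]
\end{theorem}

\begin{proof}
Each acquired feature has score above $\lambda c_j$. Lemma~\ref{lem:potential} therefore gives $\lambda\,C(\pi^{\eta,\lambda})\le D(X)+I(Y;X)/\eta$, which is \eqref{eq:cost}. At termination each remaining feature has score at most $\lambda c_j$. By \eqref{eq:avg} and Cauchy--Schwarz,
\[
 \Risk(\pi^{\eta,\lambda})-\Risk(\pi)
 \le\eta k+\sum_j\Pr[j\in J^\pi]\sqrt{8\lambda c_j}
 \le\eta k+\sqrt{8\lambda\,C(\pi)N(\pi)}\le\eps.\qedhere
\]
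\end{proof}

\begin{corollary}[Certificate for an Arbitrary Policy]
\label{cor:cert}
Let $\rho(x_S)=\max_{j\notin S}\CIG_\eta(j\mid x_S)/c_j$, with $\rho=0$ when $S=[d]$. Let $\sigma$ be any policy. If $\pi$ always spends at most $B$ and acquires at most $k$ features, then
\[
 \Risk(\sigma)-\Risk(\pi)\le\eta k+\E\sqrt{8Bk\,\rho(X_{J^\sigma})}.
\]
\end{corollary}

\begin{proof}
In \eqref{eq:avg}, use $\CIG_\eta(j\mid X_S)\le\rho(X_S)\,c_j$ and $\sum_{j\in J^\pi}\sqrt{c_j}\le\sqrt{Bk}$.
\end{proof}

The right side can be estimated by simulating $\sigma$ and computing at most $d$ scores where it stops. No search over policies is involved. The guarantee also transfers to transcript information, the objective of \citet{bingham2026}.

\begin{corollary}[Transcript Information]
In Theorem~\ref{thm:main}, if $\eps\le1/2$, then every $\pi\in\Pi(B,k)$ satisfies
\[
 V(\pi^{\eta,\lambda})\ge V(\pi)-\eps\log(|\calY|/\eps)-2\eps .
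\]
\end{corollary}

\begin{proof}
Put $L=\log(|\calY|/\eps)$. Let the actions be distributions $a$ on $\calY$, with loss $\ell(y,a)=-L^{-1}\log\bigl((1-\eps)a(y)+\eps/|\calY|\bigr)\in[0,1]$. Then
\[
 H(Y\mid x_S)\le L\,r(x_S)\le H(Y\mid x_S)+2\eps .
\]
The first inequality is Gibbs' inequality. For the second, take $a$ to be the posterior and use $-\log(1-\eps)\le2\eps$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Hard caps]
\label{rem:cap}
Halting CIG-Cost before its spending exceeds $B'$ raises its risk by at most $C(\pi^{\eta,\lambda})/B'$, by Markov's inequality. A cap of $1/\eps$ times the right side of \eqref{eq:cost} therefore gives excess risk at most $2\eps$.
\end{remark}

\begin{remark}[A statement without labels]
\label{rem:regularity}
Take a constant label, unit costs and $\eta=0$. The part of the proof of Lemma~\ref{lem:potential} that concerns $D$ shows that CIG-Cost reads at most $D(X)/\lambda$ coordinates in expectation. Set $\lambda=2\eps^2/k^2$ and apply Pinsker's inequality and Lemma~\ref{lem:hybrid}(i). We conclude that any $X$ can be conditioned, adaptively, on at most $k^2D(X)/(2\eps^2)$ coordinates in expectation, so that no tree of depth $k$ distinguishes the resulting law from the product of its marginals with advantage above $\eps$.
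\end{remark}

\subsection{Approximation Ratio against Non-Adaptive Policies}

When the comparator is a fixed set, one factor of $k$ disappears. No submodularity ratio is needed.

\begin{proposition}
\label{prop:static}
Set $\eta=\eps/(2k)$ and $\lambda=\eps^2/(16B)$. Then
\[
 C(\pi^{\eta,\lambda})\le\frac{16B}{\eps^2}\Bigl(D(X)+\frac{2k}{\eps}\,I(Y;X)\Bigr),
\]
and $\Risk(\pi^{\eta,\lambda})\le\E\,r(X_J)+\eps$ for every loss and every fixed $J$ with $c(J)\le B$ and $|J|\le k$.
\end{proposition}

\begin{proof}
The cost bound follows from Lemma~\ref{lem:potential}. Fix a terminal state $x_S$, remove $S$ from $J$, and define $U,U'$ as in the proof of Theorem~\ref{thm:cert}. Let $\mu$ be the law of $(Y,U')$. Let $h\ge0$ be the square root of the density of $(Y,U)$ with respect to $\mu$. Norms are taken under $\mu$. Write $E_j$ for averaging over coordinate $j$, and $E_J=\prod_{j\in J}E_j$. Then $E_J(h^2)$ is the density obtained by replacing $U_J$ with $U_J'$.

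Among functions that do not depend on coordinate $j$, the closest to $h$ is $E_jh$. Squared Hellinger distance is at most KL divergence, so \eqref{eq:erasure} gives
\[
 \|h-E_jh\|_2^2\le\bigl\|h-\sqrt{E_j(h^2)}\bigr\|_2^2\le\lambda c_j .
\]
The $E_j$ are commuting orthogonal projections. Hence $g=E_Jh$ satisfies $\|h-g\|_2^2\le\sum_{j\in J}\|h-E_jh\|_2^2\le\lambda B$, and
\[
 \|h^2-g^2\|_1\le\|h-g\|_2\,\|h+g\|_2\le2\sqrt{\lambda B}.
\]
The operator $E_J$ fixes $g^2$ and contracts the $L^1$ norm, so $\frac12\|h^2-E_J(h^2)\|_1\le2\sqrt{\lambda B}$. Use this total variation bound in place of Lemma~\ref{lem:hybrid} in the proof of Theorem~\ref{thm:cert}. The excess risk is at most $\eta k+2\sqrt{\lambda B}=\eps$.
\end{proof}

\subsection{Robustness to Estimation Error}

The score involves a high-dimensional context, but it is an average of entropies on small alphabets. It can therefore be estimated from samples. The analysis only compares scores with thresholds, so no margin between competing features is required.

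\begin{theorem}[Polynomial-Time Implementation]
\label{thm:sampling}
Given $B$, $k$, $\eps$, the costs and a conditional sampler, there is a policy $\hat\pi$ that runs in time $\mathrm{poly}(d,q,|\calY|,k,1/\eps)$, has expected cost
\[
 O\Bigl(\frac{Bk}{\eps^2}\Bigl(D(X)+\frac{k}{\eps}\log|\calY|\Bigr)\Bigr),
\]
and satisfies $\Risk(\hat\pi)\le\Risk(\pi)+\eps$ for every loss and every $\pi\in\Pi(B,k)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

The terminal posterior on $Y$ can be estimated from the same sampler, so the final prediction is efficient as well.

\begin{remark}[Model error]
Suppose the sampler is exact for a model $\hat p$ within total variation $\gamma$ of the true law. The expected loss of any fixed policy and prediction rule differs by at most $\gamma$ between the two laws. Hence the capped policy of Remark~\ref{rem:cap} has true excess risk at most $2\eps+2\gamma$ over all policies that always spend at most $B$ on at most $k$ features. Its cap is computed from $\hat p$.
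\end{remark}

\subsection{Two Negative Results}

The first result is unconditional. It shows that the term $D(X)$ cannot be removed.

\begin{theorem}[Dependence on Redundancy]
\label{thm:lowerD}
Let $d\ge120$, $m=\lfloor d/10\rfloor$, and let $k\le m$ be a positive integer. There is a law on $\{0,1\}^d$ with $D(X)=m\log2$ and the following property under unit costs. For every randomized algorithm that makes at most $2^{k/5}/10$ sampler calls, there is a binary label, determined by at most $k$ fixed features, on which the algorithm has error above $1/4$ or expected cost at least $D(X)/7$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lowerD}.
\end{proof}

For $k=\lceil\log^2d\rceil$, the number of calls allowed exceeds every polynomial in $d$. Theorem~\ref{thm:sampling} solves these instances at cost $O(D\log^4D)$, where $D=D(X)$, so it is tight on them up to logarithmic factors. In particular, no polynomial-time algorithm in this model has cost $\mathrm{poly}(k)\,(1+D)^{1-\alpha}$ for a fixed $\alpha>0$.

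The second result shows that the ratio must grow almost polynomially in $k$, even without redundancy.

\begin{theorem}[Dependence on the Number of Acquisitions]
\label{thm:lowerk}
Assume $\mathrm{NP}\not\subseteq\bigcap_{\beta>0}\mathrm{BPTIME}(2^{n^\beta})$. Consider instances with independent uniform bits, unit costs and a label $Y=f(X)$ given by a circuit. Suppose that a given $k\ge16$ is promised to bound the expected cost of some zero-error policy. There is a constant $\kappa>0$ such that no randomized polynomial-time algorithm achieves error at most $1/4$ and expected cost at most $k^{1+\kappa/\log\log k}$ on all these instances.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lowerk}.
\end{proof}

% ============================================================
\section{Feature Models}
\label{sec:models}

We evaluate the guarantee on three families. Costs are $1$, so $B=k$. In each case the conditional law of $Y$ given $X$ is arbitrary.

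\paragraph{Mixtures.}
For a mixture of $n$ product distributions, \eqref{eq:latent} gives $D(X)\le\log n$. For fixed $\eps$ and $|\calY|$, the expected cost is $O(k^2\log n+k^3)$. The label may depend on the component, on interactions among the features, or on both.

\paragraph{Continuous latent variables.}
A generative model whose decoder draws the features independently given $Z$ has $D(X)\le I(Z;X)$. For example, let $X$ be any coordinatewise discretization of $AZ+\xi$. Here $Z\sim N(0,I_m)$ and $\xi\sim N(0,s^2I_d)$ are independent, and the rows of $A$ have norm at most $1$. By data processing and the AM--GM inequality,
\[
 D(X)\le\tfrac12\log\det\bigl(I_m+s^{-2}A^{\top}A\bigr)\le\frac m2\log\Bigl(1+\frac{d}{ms^2}\Bigr).
\]

\paragraph{Time series.}
For sequential features $D(X)$ usually grows linearly in $d$. If the sequence mixes, grouping features into panels removes this growth.

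\begin{proposition}
\label{prop:hmm}
Suppose that, given a finite variable $Z$, the features are the emissions of a hidden Markov chain with $n\ge2$ states. Suppose each transition kernel satisfies $P_t(s,\cdot)\ge\alpha\,\nu_t(\cdot)$ for all $s$, where $\nu_t$ is a probability vector. The kernels, the emission laws and $\nu_t$ may depend on $t$ and $Z$. Given $n$, $\alpha>0$ and a conditional sampler, a polynomial-time policy comes within $\eps$ of the risk of every policy in $\Pi(k,k)$, at expected cost
\[
 O\Bigl(\frac{k^3\log(dn)}{\alpha\,\eps^3}\Bigl(H(Z)+\frac k\eps\log|\calY|\Bigr)\Bigr).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hmm}.
\end{proof}

% ============================================================
\section{Discussion}
\label{sec:discussion}

\paragraph{The roles of $\eta$ and $\lambda$.}
The erasure rate sets the order of interaction that the score detects. If $Y$ is the parity of $s$ independent fair bits, each of them has score $(1-\eta)^{s-1}\log2$. With $\eta$ near $\eps/k$, every parity that the comparator can afford is visible, and much longer parities are suppressed. The penalty $\lambda$ is a price in nats per unit cost, as in EIG-Cost. It also fixes the accuracy of the stopping certificate.

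\paragraph{Limitations.}
CIG-Cost may pay to resolve dependence among features that have nothing to do with the label. Theorem~\ref{thm:lowerD} shows that a cost of order $D(X)$ is unavoidable in the worst case, but Proposition~\ref{prop:hmm} shows that it can be avoided for particular laws. With a few dozen features, our cost bound will usually exceed the price of buying all of them. The sample complexity is polynomial, and we have not tried to reduce its degree.

\paragraph{Future directions.}
\begin{itemize}
\item Decide whether the coefficient of $D(X)$ against adaptive comparators can be lowered to that of Proposition~\ref{prop:static}.
\item Characterize the feature laws for which every label admits an efficient policy of cost polynomial in $k$.
\item Test amortized estimators of the score, and the numerical strength of Corollary~\ref{cor:cert}, on clinical data.
\end{itemize}

% ============================================================
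\section{Conclusion}
\label{sec:conclusion}

Adding a random simulated context to the EIG score gives a greedy policy that competes with the optimal adaptive policy for every joint distribution, every cost vector and every bounded loss. Its cost ratio is polynomial in the comparator's number of acquisitions and linear in the dual total correlation of the features. The linear dependence is necessary up to logarithmic factors, and the polynomial dependence is nearly necessary.

% ============================================================
\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sampling} (Polynomial-Time Implementation)}
\label{app:sampling}

\paragraph{Step 1 (Estimating a score).}
Draw $R$, and then draw $x_R$ from $p(\cdot\mid x_S)$. By the chain rule,
\[
 \CIG_\eta(j\mid x_S)=H(X_j\mid x_S)-\E_{R,x_R}\bigl[H(X_j,Y\mid x_S,x_R)-H(Y\mid x_S,x_R)\bigr].
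\]
Each entropy on the right belongs to a distribution on at most $q|\calY|$ points that the sampler can draw from. The empirical entropy is accurate to within $\zeta$, with probability $1-\beta$, after $\mathrm{poly}(q,|\calY|,1/\zeta,\log(1/\beta))$ samples. The bracket lies in $[0,\log q]$, so Hoeffding's inequality controls the outer average. Thus a score can be estimated to within $\zeta$, with probability $1-\beta$, from polynomially many samples. We clip all estimates to $[0,\log q]$.

\paragraph{Step 2 (The policy).}
Set
\[
 c_j'=c_j+\frac Bk,\qquad \eta=\frac{\eps}{4k},\qquad
 \lambda=\frac{\eps^2}{96Bk},\qquad
 \zeta=\frac{\lambda B}{2k}=\frac{\eps^2}{192k^2}.
\]
Then $\zeta\le\lambda c_j'/2$ for all $j$, and every $\pi\in\Pi(B,k)$ has expected $c'$-cost at most $2B$. Let $\hat\pi$ run Algorithm~\ref{alg:cig} with costs $c'$, using fresh estimates of accuracy $\zeta$ in each round. It makes at most $d^2$ estimates. Choose the sample sizes so that the event $F$ that some estimate is inaccurate has probability at most $\eps/(4dq)$. The law of the samples depends only on the current state, so $\hat\pi$ is a randomized policy in the sense of Section~\ref{sec:formulation}.

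\paragraph{Step 3 (Cost).}
Outside $F$, each acquired feature has true score at least $\lambda c_j'/2$. In all cases it satisfies $\lambda c_j'\le\log q$. By Lemma~\ref{lem:potential},
\[
 \lambda\,C(\hat\pi)\le2\Bigl(D(X)+\frac{I(Y;X)}\eta\Bigr)+\Pr[F]\,d\log q
 \le2D(X)+\frac{8k}{\eps}\log|\calY|+1 .
\]

\paragraph{Step 4 (Risk).}
Outside $F$, each score at the terminal state is at most $\frac32\lambda c_j'$. Apply \eqref{eq:cert} at the terminal states with this property, and bound its left side by $1$ at the others. Averaging as in Theorem~\ref{thm:main} gives
\[
 \Risk(\hat\pi)-\Risk(\pi)\le\eta k+\sqrt{12\lambda\cdot2B\cdot k}+\Pr[F]\le\frac\eps4+\frac\eps2+\frac\eps4 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lowerD} (Dependence on Redundancy)}
\label{app:lowerD}

\paragraph{Step 1 (The instances).}
There is a binary linear code of length $d$, dimension $m$ and distance at least $d/4$. Indeed, a random linear map sends a fixed nonzero message to a word of weight below $d/4$ with probability at most $e^{-d/8}$, and $2^me^{-d/8}<1$. Let $X$ be a uniform codeword. Each coordinate is determined by the others, so $D(X)=H(X)=m\log2$.

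Choose $i_1,\dots,i_k\in[d]$ independently and uniformly, and choose a uniformly random function $\varphi:\{0,1\}^k\to\{0,1\}$. Let $Y=\varphi(X_{i_1},\dots,X_{i_k})$. Let $n\le2^{k/5}/10$ be an integer bound on the number of sampler calls. Modify the algorithm so that it stops and guesses when it is about to exceed $m/2$ acquisitions.

\paragraph{Step 2 (An ideal experiment).}
In the ideal experiment, every codeword receives an independent fair label. In either experiment, labels are needed for at most $n+1$ codewords: the samples and, at the end, the true $X$. Generate each label when it is first needed. The experiments can then be coupled to agree unless two distinct codewords on this list coincide at all of $i_1,\dots,i_k$. In the ideal experiment the list is independent of these indices. Distinct codewords agree on at most $3d/4$ coordinates, so the coupling fails with probability at most
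\[
 \binom{n+1}{2}\Bigl(\frac34\Bigr)^k\le\frac1{100}\Bigl(2^{2/5}\cdot\frac34\Bigr)^k\le\frac1{100}.
\]

\paragraph{Step 3 (Error in the ideal experiment).}
Fix all randomness other than the true $X$. The modified algorithm becomes a decision tree with at most $2^{m/2}$ leaves, and each leaf determines a list of at most $n$ samples. So $X$ appears among its own samples with probability at most $n2^{m/2}/2^m\le2^{-0.3m}/10\le1/100$, since $m\ge12$. When it does not appear, its label is a fair bit independent of everything the algorithm has seen. The error in the ideal experiment is therefore at least $0.49$, and the error in the real experiment is at least $0.48$.

It follows that for some choice of the indices and of $\varphi$, the original algorithm satisfies
\[
 \Pr[\text{error}]+\Pr[\text{more than }m/2\text{ acquisitions}]\ge0.48 .
\]
If its error is at most $1/4$, its expected cost is at least $0.23\,m/2\ge D(X)/7$. \qed

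\subsection{Proof of Theorem~\ref{thm:lowerk} (Dependence on the Number of Acquisitions)}
\label{app:lowerk}

\citet{dinur2005} prove that vertex cover in $u$-uniform hypergraphs is NP-hard to approximate within any factor below $u-1$, for every $u\ge3$. We use the gap form for $u=10$. Given a $10$-uniform hypergraph with $m$ vertices and edge set $\mathcal E$, and an integer $1\le s\le m$, it is NP-hard to distinguish two cases. In the \emph{yes case}, some vertex cover has size at most $s$. In the \emph{no case}, every vertex cover has size at least $8s$.

\paragraph{Step 1 (The function).}
Put $b=4\lceil\log_2m\rceil$ and $M=5\cdot4^{10b}$. Since $m\ge10$, we have $2^b\ge2m^2b$. Also $M$ is polynomial in $m$. Give each vertex $v$ a block of $b$ bits, let $a_v$ be their AND, and define
\[
 P=\bigoplus_{e\in\mathcal E}\ \prod_{v\in e}a_v .
\]
Let $g$ be the XOR of one extra bit and $M$ copies of $P$ on disjoint inputs. Because of the extra bit, $g$ maps uniform inputs to a uniform bit. Let $f_0$ be a single bit, and let $f_h$ be $g$ applied to copies of $f_{h-1}$ on disjoint inputs. We call these copies the \emph{children} of $f_h$. The function $f_h$ has $d=(1+Mmb)^h$ inputs.

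\paragraph{Step 2 (The yes case).}
To evaluate a copy of $P$, first evaluate $a_v$ for each $v$ in the cover, reading its block until a zero appears. This takes at most $2$ reads per vertex in expectation. If all these values are zero, then $P=0$. Otherwise, which has probability at most $m2^{-b}$, read all $mb$ inputs. The expected number of inputs of $g$ that are read is at most
\[
 1+M\bigl(2s+m^2b\,2^{-b}\bigr)\le3Ms .
\]
Apply this procedure recursively. The values of the children are independent and uniform, and whether a child is evaluated depends only on the other children. Hence $f_h$ has a zero-error policy of expected cost at most $k=(3Ms)^h$.

\paragraph{Step 3 (The no case).}
Put $t=4Ms$. Define the bias of a random bit $W$ as $|\E(-1)^W|$. We claim that after any assignment to fewer than $t^h$ inputs, the bias of $f_h$ is at most $1/100$. For $h=0$ no input is fixed and the bias is zero.

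Let $h\ge1$. Call a child \emph{heavy} if at least $t^{h-1}$ of its inputs are fixed. There are fewer than $t$ heavy children. The children remain independent, and by induction each child that is not heavy takes each value with probability at least $1/4$.

At least $M/2$ copies of $P$ contain fewer than $8s$ heavy children. In such a copy, the vertices whose blocks contain a heavy child do not form a cover. So there is an edge $e$ none of whose $10b$ children is heavy. Condition on all other children of the copy. As a polynomial over $\mathbb F_2$ in the remaining $10b$ bits, $P$ contains their full product with coefficient $1$, because no other edge contains $e$. It is therefore not constant, and it takes each value with probability at least $4^{-10b}$. So the copy has bias at most $1-2\cdot4^{-10b}$. Biases of independent bits multiply under XOR. The bias of $f_h$ is thus at most
\[
 (1-2\cdot4^{-10b})^{M/2}\le e^{-5}<1/100,
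\]
which proves the claim. Consequently, the probability that a policy both makes fewer than $t^h$ acquisitions and predicts $f_h$ correctly is at most $0.505$.

\paragraph{Step 4 (The reduction).}
Suppose an algorithm as in the theorem exists for every $\kappa>0$. Fix $\alpha\in(0,1)$ and take $h=\lceil m^\alpha\rceil$. There is an absolute constant $K$ with $h\le\log k\le Kh\log m$. Hence $\log\log k\ge\alpha\log m$, and for $\kappa=\alpha\log(1.1)/K$,
\[
 k^{\kappa/\log\log k}\le e^{\kappa Kh/\alpha}=1.1^h .
\]
Simulate the algorithm for this $\kappa$ on $f_h$ and a uniform input, within its time bound. Accept if it predicts correctly after fewer than $t^h$ acquisitions. In the yes case, Markov's inequality shows that we accept with probability at least $3/4-(3.3/4)^h$, which exceeds $0.7$ for large $m$. In the no case we accept with probability at most $0.505$. A constant number of repetitions decides the gap problem in time $\mathrm{poly}(d)=\exp(O(m^\alpha\log m))$. Since $\alpha$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\beta})$ for every $\beta>0$, contrary to the assumption. \qed

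\subsection{Proof of Proposition~\ref{prop:hmm} (Time Series)}
\label{app:hmm}

\paragraph{Step 1 (Random panels).}
Put $w=\lceil2\log(dn)/\alpha\rceil$ and $L=\lceil2kw/\eps\rceil$. Choose $\theta$ uniformly from $\{0,\dots,L-1\}$, and discard each feature $t$ with $(t+\theta)\bmod L<w$. The remaining features form panels of fewer than $L$ consecutive positions, separated by gaps of length $w$.

Simulate a policy $\pi\in\Pi(k,k)$ by buying whole panels, and stop if it requests a discarded feature. For every $\theta$, the simulation buys at most $k$ panels in expectation. Averaged over $\theta$, it stops early with probability at most $kw/L\le\eps/2$.

\paragraph{Step 2 (Redundancy of the panels).}
Realize each transition as a \emph{reset} to $\nu_t$ with probability $\alpha$, and as a step of the residual kernel otherwise. For a gap $i$ between two panels, let $W_i=\star$ if one of the $w$ transitions into its positions is a reset. Otherwise let $W_i$ be the hidden state at its last position.

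Let $s$ be the last hidden state before the gap and $s'$ the first after it. Given $Z$ and $s$, the probability of the pair $(W_i,s')$ is a function of $(s,W_i)$ times a function of $(W_i,s')$. For $W_i=\star$ this holds because a reset removes the dependence on $s$. For other values it is the Markov property. The panels are therefore independent given $Z$ and all the $W_i$.

We have $\Pr[W_i\ne\star]=\beta:=(1-\alpha)^w\le(dn)^{-2}$. Binary entropy is at most $2\sqrt\beta$, so $H(W_i)\le2\sqrt\beta+\beta\log n\le3/d$. By \eqref{eq:latent}, the panels have dual total correlation at most $H(Z)+3$.

\paragraph{Step 3 (Applying the policy).}
Apply Theorem~\ref{thm:sampling} to the panels, with unit panel costs and accuracy $\eps/2$. By Step 1, the excess risk over $\pi$ is at most $\eps$. Multiplying the expected number of panels by $L$ gives the stated cost.

A panel has a large alphabet, but the running time remains polynomial. By the chain rule, each entropy in Step 1 of Appendix~\ref{app:sampling} is a sum of at most $d+1$ averaged entropies of single variables, and these are estimated as before. Elsewhere in that proof, the running time depends on the alphabet size only through its logarithm. \qed

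% ============================================================
\end{document}
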